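# Bounding Regret for Many Players with and without the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium computed from a simulator is judged by its regret, the most that any player gains by deviating. We ask how many simulator calls are needed to place the regret in an interval of width $W\le 1/16$ with error probability $\alpha\le 1/10$. There are $n$ players with $K$ strategies each, and a call returns all $n$ payoffs, each in $[0,1]$.

For the uniform profile, a union bound over the players costs a factor $\ln n$. We prove that no algorithm avoids this factor at high accuracy: once $W$ is small enough in terms of $n$ and $K$, the optimal number of calls is $\Theta(K\ln(n/\alpha)/W^2)$. In contrast, if $KW^2\ge\ln^9(nK/\alpha)$, a two-batch algorithm needs only $O(K(\ln(1/\alpha)+\ln\ln(nK))/W^2)$ calls. This is optimal when $\alpha\le 1/\ln(nK)$. The algorithm selects promising deviations for all players at once, in a way that the game cannot exploit. Both results extend to arbitrary mixed profiles, with $K$ and $K\ln n$ replaced by two explicit parameters of the profile.

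## Introduction

Many games of practical interest are available only through a simulator (Wellman 2006; Wellman, Tuyls, and Greenwald 2024). Jecmen et al. (2020) proposed that an approximate Nash equilibrium of such a game be reported with a confidence interval for its regret. Their algorithm, SAUCB, treats the deviations of one player in a symmetric game as bandit arms. For other games they suggest running it once per player, which multiplies the cost by $n$.

A simulation, however, produces a payoff for every player. If the profile is uniform, simply simulating it samples $n$ deviations per call, and a union bound reduces the factor $n$ to $\ln n$. In an ordinary bandit problem one would remove this logarithm too, by discarding poor arms early. In a game this step is unsound. When all players concentrate on their promising strategies, each faces opponents who no longer follow the profile, and the payoffs can change arbitrarily. We show that whether the logarithm is needed depends on the required accuracy.

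Our *first contribution* is a lower bound for all algorithms. For every profile, it determines the optimal number of calls up to a universal constant, provided $W$ is small enough in terms of $n$ and $K$. For the uniform profile, the factor $\ln n$ is then unavoidable.

Our *second contribution* is the algorithm Masked Screening. For the uniform profile it replaces $\ln n$ by $\ln\ln(nK)$ whenever $KW^2\ge\ln^9(nK/\alpha)$. It selects a small set of deviations for further simulation. The set contains the best deviation if that deviation stands out. Yet, apart from a few elements, its distribution is almost exactly that of a purely random set. We also show that any algorithm that adapts at most $\sqrt n$ players per call pays the factor $\ln n$.

Table 1 summarizes the results for the uniform profile.

| Algorithms | Condition | Number of calls |
|---|---|---|
| SAUCB once per player (stated bound) | none | $O(nK\ln(nK/(\alpha W))/W^2)$ |
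| Sampling with a union bound | none | $O(K\ln(nK/\alpha)/W^2)$ |
| Optimal (Theorems 1, 2) | $W\le W_0(n,K)$ | $\Theta(K\ln(n/\alpha)/W^2)$ |
| Masked Screening (Theorem 4) | $KW^2\ge\ln^9(nK/\alpha)$ | $O(K(\ln(1/\alpha)+\ln\ln(nK))/W^2)$ |
| Optimal (Theorems 1, 4) | the same, and $\alpha\le1/\ln(nK)$ | $\Theta(K\ln(1/\alpha)/W^2)$ |

Table 1: The uniform profile, with $W\le1/16$ and $\alpha\le1/10$.

## Problem Description

There are $n\ge2$ players with $K\ge2$ strategies each. A *call* submits a pure profile and returns a random payoff vector in $[0,1]^n$. Given the past, the law of this vector depends only on the submitted profile. Its coordinates may be arbitrarily dependent. We assume no symmetry or smoothness of the game.

A mixed profile $p$ is given. An *arm* is a pair $u=(i,a)$ of a player and a strategy, and $p_u$ is the probability that $i$ plays $a$. Let $\mu_u$ be the expected payoff of $i$ for playing $a$ while the others follow $p$. Let $\bar\mu_i$ be the expected payoff of $i$ under $p$. The gain of arm $u$ and the regret of $p$ are
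$$\nu_u=\mu_u-\bar\mu_i,\qquad R=\max_u\nu_u\ge0 .$$

**Problem Statement:** An algorithm may choose its calls adaptively and at random. It must return an interval of width less than $W$ that, in every game, contains $R$ with probability at least $1-\alpha$. Let $T^*=T^*(p,W,\alpha)$ be the smallest worst-case number of calls of such an algorithm. Throughout, $W\le1/16$ and $\alpha\le1/10$, and all implied constants are universal.

**Further Notation:** Let $m=m(p)$ be the least positive integer such that at most $m$ arms have $p_u<1/m$. These arms are *rare*, and the others are *frequent*. We have $2\le m\le nK$. Let $\tau=\tau(p)$ be the unique solution of
$$\sum_u e^{-\tau p_u}=\tau .$$
The uniform profile has $m=K$ and $\tau=\Theta(K\ln n)$. A pure profile has $m=n(K-1)$.

We write $\Lambda=\ln(nK/\alpha)$ and $\epsilon=W/14$. Total variation distance is $\mathrm{TV}$, and $\mathrm{kl}(x,y)$ is the relative entropy between Bernoulli laws with means $x$ and $y$. A *random set of density $\rho$* includes each element independently with probability $\rho$.

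## Related Work

**Empirical Games:** The closest work is that of Jecmen et al. (2020), who posed the interval problem. Their sampling primitive returns one deviating payoff per call. Calls that return all payoffs are standard in the study of payoff queries (Fearnley et al. 2015). There, the deviation payoffs of a mixed profile are estimated by sampling with a union bound, at a cost logarithmic in $n$ (Goldberg and Roth 2016; Goldberg, Marmolejo-Cossío, and Wu 2019). We know of no earlier method for general games whose dependence on $n$ beats that bound.

**Stochastic Bandits:** Median elimination removes the logarithm of the number of arms when arms are sampled separately (Even-Dar, Mannor, and Mansour 2006). The parameter $m(p)$ is the natural analogue of the one that Lattimore, Lattimore, and Reid (2016) introduced for parallel causal bandits. Their algorithm combines passive observation with interventions on one variable, and their bounds match up to a logarithm. Xiong and Chen (2023) give gap-dependent bounds for that setting. Our simple approach follows the same design. Theorem 1(a) adapts the usual change of measure (Mannor and Tsitsiklis 2004), and Lemma 1 uses the second-moment method (Ingster and Suslina 2003).

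**Other Tools:** Lemma 2 is a form of the read-$k$ tail bound of Gavinsky et al. (2015). We use it much as Impagliazzo et al. (2010) use direct-product samplers. Our weights come from Chebyshev moment matching, as in Wu and Yang (2019). Cortez, Eichhorn, and Yu (2022) use polynomial extrapolation in experiments with low-degree interference. The idea of cancelling an unknown probability by further coin flips comes from Bernoulli factories (Keane and O'Brien 1994).

The new steps are the information budget in Theorem 1(b) and the selection rule of Lemma 4, which works under arbitrary interference between arms.

## Approaches for Bounding Regret

We begin with lower bounds. We then give a simple approach that is optimal at high accuracy, and show that designs of its kind cannot avoid the factor $\ln n$.

**Lower Bound:** The first part of the following theorem holds at every accuracy. The second is the source of the factor $\ln n$.

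**Theorem 1.** *For every profile $p$:*

*(a) $T^*\ge\dfrac{(m-1)\ln(1/(4\alpha))}{128\,W^2}$.*

*(b) There is $W_0>0$, depending only on $n$ and $K$, such that $T^*=\Omega(\tau/W^2)$ for all $W\le W_0$.*

Both parts use the following observation. For an arm $u$, let $\pi_u$ be the law of the pure profile when $u$ is played and the other players follow $p$. For a set $F$ of arms, put $p(F)=\sum_{u\in F}p_u$. Let $G_F$ be the set of pure profiles that play at most $1+2p(F)$ arms of $F$. Markov's inequality gives
$$\pi_u(G_F)\ge1/2\qquad\text{for all }u\in F. \tag{1}$$

*Proof of (a).* Choose a set $F$ of $m-1$ arms with $p_u\le\min\{1/2,1/(m-1)\}$. It exists by the minimality of $m$ if $m\ge3$, and because $K\ge2$ if $m=2$. Then $p(F)\le1$.

In the null game all payoffs are independent fair coins, so $R=0$. In game $u\in F$, the coin of arm $u$ has mean $1/2+4W$ at profiles in $G_F$. By (1), its regret is at least $4W\pi_u(G_F)(1-p_u)\ge W$.

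A call has a different law from the null in at most three of these games. Hence, for some $u$, the relative entropy from the null transcript to the transcript in game $u$ is at most
$$\frac{3T^*}{m-1}\,\mathrm{kl}\!\left(\tfrac12,\tfrac12+4W\right)\le\frac{128\,W^2T^*}{m-1}.$$
The interval distinguishes the two games with both error probabilities at most $\alpha$. By the Bretagnolle–Huber inequality, the two errors sum to at least $\frac12e^{-\mathrm{KL}}$. So the relative entropy is at least $\ln(1/(4\alpha))$. □

For part (b) we need a lemma on detecting one unusual arm. Let $P_0$ and $P_u$, for $u$ in a set $\mathcal U$ of arms, be laws of the transcript of a $T$-call algorithm. The transcript includes the algorithm's coins.

Assume that under $P_0$ the $n$ observations of each call are independent Gaussians given the past. Under $P_u$, the only change in the conditional law of call $t$ is a shift of the observation of arm $u$ by $d_{u,t}$ standard deviations. The number $d_{u,t}$ is determined before the call is answered, and is zero if $u$ is not played. Put $I_u=\sum_t d_{u,t}^2$.

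**Lemma 1.** *Fix numbers $b_u\ge0$. Let $\Gamma=\sum_{u\in\mathcal U}e^{-b_u}$, and give arm $u$ the weight $w_u=e^{-b_u}/\Gamma$. Suppose that in every transcript the arms with $I_u>b_u$ lie in $V_0\cup V_1$, where $V_0$ depends only on the coins and has weight at most $1/10$, and $|V_1|\le h$. If some test of $P_0$ against the alternatives errs with probability at most $1/8$ under each law, then $\Gamma\le2+5h$.*

*Proof.* Let $P'_u$ apply the shift at call $t$ only if $\sum_{t'\le t}d_{u,t'}^2\le b_u$, and let $\ell_u=dP'_u/dP_0$. Conditioning on one call at a time gives $E_0\ell_u^2\le e^{b_u}$, and $E_0\ell_u\ell_v=1$ for $u\ne v$. Since $\sum_uw_u^2e^{b_u}=1/\Gamma$,
$$\mathrm{TV}\Big(P_0,\sum_uw_uP'_u\Big)\le\frac1{2\sqrt\Gamma}.$$
The laws $P_u$ and $P'_u$ agree on the event $I_u\le b_u$. Therefore, by the Cauchy–Schwarz inequality,
$$\sum_uw_u\mathrm{TV}(P_u,P'_u)\le\frac1{10}+E_0\sum_{u\in V_1}w_u\ell_u\le\frac1{10}+\sqrt{h/\Gamma}.$$
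The test forces $\mathrm{TV}(P_0,\sum_uw_uP_u)\ge3/4$. Thus $0.65\sqrt\Gamma\le\frac12+\sqrt h$, which implies the claim. □

*Proof of Theorem 1(b).* Let $\gamma=12W$, $T=T^*$ and $\mathcal U=\{u:p_u\le1/2\}$.

*The games.* For each arm $u$ and each pure profile $s$ that plays $u$, draw an independent $\zeta_u(s)\sim N(0,\gamma^2K^n)$. Under $P_0$, put
$$f_u(s)=\zeta_u(s)-E_{\pi_u}\zeta_u .$$
Under $P_u$, add $\gamma$ to the table $f_u$ and leave the other tables unchanged.

A call at $s$ pays arm $u$ one if $f_u(s)+g>0$ and zero otherwise, where $g$ is a fresh standard normal. We reveal $f_u(s)+g$ itself, which can only help the algorithm.

The law of $f/\gamma$ does not depend on $\gamma$. Linearizing the normal distribution function shows that, as $\gamma\to0$,
$$\mu_u=\tfrac12+\frac{E_{\pi_u}f_u}{\sqrt{2\pi}}+o(\gamma)$$
in probability, at a rate depending only on $n$ and $K$. With probability tending to one, $R<W$ under $P_0$. Likewise $R>2W$ under each $P_u$ with $u\in\mathcal U$, because $6/\sqrt{2\pi}>2$. For small $W$, the algorithm therefore yields a test with errors at most $1/8$.

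*The information budget.* The tables are independent and Gaussian, and they remain so given the past. Adding $\gamma$ to $f_u$ changes only the predictive means of arm $u$. We are thus in the setting of Lemma 1.

Let $T(s)$ count the calls at $s$. Let $D$ be the linear map that sends a table $z$ to the values of $z-E_{\pi_u}z$ at the calls that played $u$. Sequential Gaussian conditioning, followed by the ridge regression identity, gives
$$I_u=\gamma^2\,\mathbf 1^\top\big(\mathrm{Id}+\gamma^2K^nDD^\top\big)^{-1}\mathbf 1=\min_z\Big\{K^{-n}\|z\|^2+\gamma^2\|\mathbf 1-Dz\|^2\Big\}.$$

Take any set $F$ of arms and any $u\in F$, and choose $z=1-1_{G_F}/\pi_u(G_F)$. Then $E_{\pi_u}z=0$, and (1) gives $|z|\le1$. Hence
$$I_u\le1+4\gamma^2\sum_{s\in G_F,\ s\text{ plays }u}T(s).$$
Summing over $u\in F$ and writing $t=8\gamma^2T$, we obtain
$$\sum_{u\in F}I_u\le|F|+t/2+t\,p(F). \tag{2}$$
This holds for every transcript and every $F$, so $F$ may depend on the transcript.

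*Applying the lemma.* Put $b_u=2+tp_u$ and apply (2) to $F=\{u:I_u>b_u\}$. It gives $|F|\le t/2$. Lemma 1, with $V_0$ empty, now yields
$$\sum_{u\in\mathcal U}e^{-tp_u}\le e^2(2+5t/2).$$
Each player has at most one arm outside $\mathcal U$ and at least one inside it. So the sum over all arms is at most twice this, and hence at most $67\max\{t,1\}$.

The sum decreases in $t$, so $\tau\le67\max\{t,1\}$. If $\tau>67$, then $T\ge\tau/(536\gamma^2)$. Otherwise the claim follows from part (a). □

**Simple Approach:** The gain of one arm can be sampled without bias using two calls. Given any $k$ arms, median elimination finds one within $\epsilon/2$ of the best, with probability $1-\alpha/4$, using $O(k\ln(1/\alpha)/\epsilon^2)$ samples (Even-Dar, Mannor, and Mansour 2006). Resampling that arm then estimates the largest of the $k$ gains to within $\epsilon$, with probability $1-\alpha/2$. We call this procedure *Max*. The simple approach simulates $p$ and passes a short list of arms to Max.

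**Theorem 2.** *For every profile, $T^*=O\big((\tau+m\ln(1/\alpha))/W^2\big)$. By Theorem 1, this bound is tight when $W\le W_0(n,K)$.*

*Proof.* Let $t=2\tau+m\ln(16/\alpha)$. Make $\lceil t/\epsilon^2\rceil$ calls drawn from $p$, and estimate each $\mu_u$ and $\bar\mu_i$ by its sample mean. An arm is *bad* if it was never played or its estimated gain errs by more than $2\epsilon$.

Averaging Hoeffding's inequality over the binomial number of plays shows that $u$ is bad with probability at most $4e^{-tp_u}$. For a frequent arm this is at most $(\alpha/4)e^{-\tau/m}e^{-\tau p_u}$. The expected number of bad frequent arms is therefore at most $(\alpha/4)\tau e^{-\tau/m}\le\alpha m/4$. So with probability at least $1-\alpha/2$, fewer than $m$ frequent arms are bad, and the best frequent arm is not among them.

List all rare arms, together with the $m$ frequent arms of highest estimated gain (all of them, if there are fewer). If the best arm is missing from the list, some listed arm that is not bad has an estimate at least as high. That arm has gain at least $R-4\epsilon$. Max, applied to these at most $2m$ arms, thus returns a value in $[R-5\epsilon,R+\epsilon]$. □

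Call an algorithm *$j$-adaptive* if it draws all its profiles in advance, from any joint distribution, and may change the strategies of at most $j\ge1$ players before each call. It may read all payoffs. SAUCB, the simple approach and all non-adaptive designs are 1-adaptive.

**Theorem 3.** *For the uniform profile, every correct $j$-adaptive algorithm needs at least $\dfrac{K}{720\,W^2}\ln\dfrac{2n}{3j}$ calls.*

*Proof.* Use thresholded Gaussians as before, with $\gamma=6W$ and constant tables. All tables are zero, except that $f_u=\gamma$ under $P_u$. The regret is zero under $P_0$. Since $P(|g|\le\gamma)\ge2\gamma/3$ for $\gamma\le1$, it is at least $W$ under $P_u$. Here $I_u$ is $\gamma^2$ times the number of plays of $u$.

Suppose the algorithm makes $T$ calls. Let $V_0$ consist of the arms that occur more than $10T/K$ times in the profiles drawn in advance. Let $V_1$ consist of the arms inserted by changes more than $10T/K$ times. Then $|V_0|\le nK/10$ and $|V_1|\le jK/10$. Lemma 1, with $b_u=20\gamma^2T/K$ for all arms, gives
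$$nK\,e^{-720W^2T/K}\le2+jK/2\le3jK/2 .$$
Taking logarithms proves the claim. □

### Masked Screening Algorithm

In this subsection $p$ is uniform. By Theorem 3, a better algorithm must adapt many players at once.

To see the danger, let half of each player's strategies pay 0 and the rest pay $1/2$. Now alter one arm of the second kind so that it pays 1 whenever at least a quarter of the opponents use zero strategies. For large $n$ this arm is by far the best deviation. Once all players discard their zero strategies, its advantage disappears.

Masked Screening prevents this by compensating for its own selection bias. Most arms are tested about once, and are selected if they look good. A few random arms are *audited*, that is, tested many times. For an audited arm, looking good raises or lowers the chance of selection, with signs chosen to cancel the bias.

**Theorem 4.** *For the uniform profile, Algorithm 1 solves the problem with two batches of calls, whose total number is*
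$$O\!\left(\Big(K+\frac{\Lambda^9}{W^2}\Big)\frac{\ln(\Lambda/\alpha)}{W^2}\right).$$

The parameters are
$$L=\lceil\Lambda\rceil+L_0,\qquad M=17L^3,\qquad Q=128M^2,\qquad\delta=nKe^{-2L}\le\alpha e^{-L},$$
where $L_0$ is a sufficiently large absolute integer constant. We first record the concentration bound that we need, with its short proof.

**Lemma 2** (after Gavinsky et al. 2015). *Let $x=(x_v)$ have independent, finitely valued coordinates, and let $\omega$ be independent of $x$. Suppose that $f(\omega,x)\in[0,1]$ depends on $x$ only through the coordinates in a set $N(\omega)$, and that $P(v\in N(\omega))\le\rho$ for every $v$. Put $F(x)=E_\omega f(\omega,x)$. Then for $EF\le y\le1$,*
$$P(F\ge y)\le\exp(-\mathrm{kl}(y,EF)/\rho).$$

*Proof.* Let $P'$ be the law of $x$ conditioned on $F\ge y$. Its relative entropy from $P$ is $d=-\ln P(F\ge y)$. Write $d=\sum_vd_v$ by the chain rule. By independence and convexity, the marginals of $P'$ and $P$ on a set $N$ have relative entropy at most $\sum_{v\in N}d_v$. The two laws of $(\omega,x_{N(\omega)})$ thus have relative entropy at most $\rho d$. Tossing a coin with mean $f$ and applying data processing gives $\mathrm{kl}(y,EF)\le\rho d$. □

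We will use the standard inequalities $\mathrm{kl}(y,z)\ge2(y-z)^2$ and, for $z\le y/2$, $\mathrm{kl}(y,z)\ge y/8$.

**Testing a Set of Arms:** The procedure $\mathrm{Test}(X,\rho,b)$ takes a set $X$ of arms, a nominal density $\rho$ and a sample size $b$. It sets
$$k=\lceil8\rho K+L^2/\epsilon^2\rceil$$
and makes $8kb$ independent calls. In each call, every arm of $X$ volunteers independently with probability $1/k$. Each player plays one of its volunteers uniformly at random. A player with no volunteer plays uniformly over all $K$ strategies.

For $u\in X$, the estimate $\hat\mu_u$ is the mean of the first $b$ payoffs of $u$, or zero if there are fewer than $b$.

Let $\mu_u(X)$ be the expected payoff of $u$ against opponents drawn in this way. Call $X$ *fair* if it has at most $k/4$ arms of each player and $|\mu_u(X)-\mu_u|\le\epsilon$ for all arms $u$.

**Lemma 3.** *(i) A random set of density $\rho$ is fair except with probability $3\delta$.*

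*(ii) If $X$ differs from a fair set in at most $L^2$ arms, then it has at most $k/2$ arms of each player, and $|\mu_u(X)-\mu_u|\le2\epsilon$ for all $u$.*

*(iii) If $X$ has at most $k/2$ arms of each player and $u\in X$, then $|\hat\mu_u-\mu_u(X)|\le\epsilon$ except with probability $3e^{-2b\epsilon^2}$.*

*Proof.* (i) By symmetry between strategies and independence between players, $E\mu_u(X)=\mu_u$. Draw the volunteering coins of all arms in advance. A call then inspects whether a given arm belongs to $X$ with probability $1/k$. Lemma 2, applied to the payoff and to one minus the payoff, gives
$$P(|\mu_u(X)-\mu_u|>\epsilon)\le2e^{-2k\epsilon^2}\le2e^{-2L}.$$
A player has at most $k/8$ arms in expectation. By Chernoff's bound, it has more than $k/4$ with probability at most $e^{-k/24}\le e^{-2L}$. A union bound proves (i).

(ii) We have $L^2\le k/4$. In any one call, the probability that one of the differing arms volunteers is at most $L^2/k\le\epsilon$.

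(iii) Arm $u$ is its player's only volunteer with probability at least $1/(2k)$. By Chernoff's bound, it is played fewer than $b$ times with probability at most $e^{-b}$. Given the strategies of its own player, its payoffs are independent with mean $\mu_u(X)$. Hoeffding's inequality finishes the proof. □

**Selecting Arms:** We need nodes $\theta^{(0)},\dots,\theta^{(2L)}\in[L,M]$ and weights $\lambda_j$ such that
$$\sum_j\lambda_jf(\theta^{(j)})=f(1)\ \text{ for all polynomials } f \text{ of degree at most }2L,\qquad\sum_j|\lambda_j|\le2. \tag{3}$$
Take the extremal points of the Chebyshev polynomial of degree $2L$ on $[L,M]$, and their Lagrange weights for evaluation at 1. The weights alternate in sign, as do the values $\pm1$ of that polynomial at the nodes. So $\sum_j|\lambda_j|$ equals its absolute value at 1, which is
$$\cosh\!\Big(2L\operatorname{arccosh}\Big(1+\tfrac{2(L-1)}{M-L}\Big)\Big)\le\cosh\!\Big(4L\sqrt{\tfrac{L-1}{M-L}}\Big)\le\cosh1<2 .$$

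Define a random *rate* $\theta$ by
$$P(\theta=1)=a_0,\qquad P(\theta=\theta^{(j)})=2a_0|\lambda_j|/\theta^{(j)},$$
where $a_0\le1$ normalizes the law. An arm with rate 1 is *ordinary*, and any other arm is audited. The probability of an audit is at most $4/L$, and $\bar\theta:=E\theta\le5$.

An *experiment* on a set $V$ of arms takes a subset $X\subseteq V$ and returns a random set $Z\subseteq X$ of *flagged* arms. The law of $Z$ may depend on $X$ in any way. The procedure *Screen* works as follows.

1. Give each $u\in V$ an independent rate $\theta_u$.
2. Run the experiment $Q$ times, independently given the rates. Each time, put each arm $u$ into $X$ independently with probability $\theta_u/Q$.
3. Select each arm $u$ independently with probability
$$\beta(\theta_u)+\sigma(\theta_u)\,1\{u\text{ was flagged at least once}\}. \tag{4}$$

For ordinary arms, $\beta(1)=0$ and $\sigma(1)=1$. For audited arms, $\beta(\theta^{(j)})=\frac12$ and $\sigma(\theta^{(j)})=-\frac12\operatorname{sign}\lambda_j$. Thus an ordinary arm that is flagged is always selected. We have $\bar\beta:=E\beta(\theta)\le2/L$, and (3) gives
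$$E[\sigma(\theta)\theta^d]=a_0\Big(1-\sum_j\lambda_j(\theta^{(j)})^{d-1}\Big)=0\qquad(1\le d\le2L). \tag{5}$$

The next lemma is the key step. It concerns the joint law of all the selections, although the flag of one arm may depend on the presence of any others.

**Lemma 4.** *Let $S\subseteq V$. Suppose that each $u\in S$ is flagged with probability at most $Q^{-3}$ when $X$ is a random subset of $V$ of density $\bar\theta/Q$. Let $B$ be the set selected by Screen. Then the law of $B\cap S$ is within total variation distance $2|S|e^{-2L}$ of that of a random subset of $S$ of density $\bar\beta$.*

*Proof.* For $A\subseteq S$, define $B^A\subseteq S$ by running Screen with the second term of (4) omitted for arms outside $A$. Then $B^S=B\cap S$, while $B^\emptyset$ is a random set of density $\bar\beta$. It suffices to show that every nonempty $A$ contains an arm $u$ with
$$\mathrm{TV}(B^A,B^{A\setminus\{u\}})\le2e^{-2L}. \tag{6}$$

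*Step 1: some arm of $A$ has little influence on the flags in $A$.* Consider one run of the experiment. Generate $X$ as $\{v:y_v=1\text{ or }\xi_v=1\}$. Given the rates, all these bits are independent, $y_v$ has mean $1/Q$, and $\xi_v$ has mean $(\theta_v-1)/(Q-1)$. This gives the required inclusion probability $\theta_v/Q$. The vector $y$ is independent of the rates and of $\xi$.

Write $H$ for entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Since the $y_u$ are independent given $\xi$,
$$\sum_{u\in A}I(y_u;Z\cap A\mid\xi)\le H(Z\cap A)\le|A|\,Q^{-3}\ln(eQ^3)\le|A|\,Q^{-2}.$$
Fix an arm $u\in A$ whose term is at most $Q^{-2}$. This choice does not depend on the realized rates.

Let $\kappa(\xi_{-u})$ be the total variation distance between the laws of $Z\cap A$ given $u\in X$ and given $u\notin X$, both conditioned on $\xi_{-u}$. When $\xi_u=0$, the bit $y_u$ decides between these two cases. Pinsker's inequality therefore gives
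$$I(y_u;Z\cap A\mid\xi)\ge P(\xi_u=0)\,\frac2Q\Big(1-\frac1Q\Big)E\kappa^2\ge\frac{E\kappa^2}Q .$$
The last step uses $P(\xi_u=0)(1-1/Q)=1-\bar\theta/Q\ge1/2$. With $\eta=L/(8M)$, we conclude that $E\kappa\le Q^{-1/2}\le\eta/2$.

*Step 2: the influence stays small given the other rates.* Put $F(\theta_{-u})=E[\kappa\mid\theta_{-u}]$. Generate each $\xi_v$ by comparing $(\theta_v-1)/(Q-1)$ with a uniform random number. The rate $\theta_v$ needs to be inspected only when that number is at most $M/Q$. By Lemma 2,
$$P(F\ge\eta)\le\exp\Big(-\frac{\eta Q}{8M}\Big)=e^{-2L}.$$

*Step 3: cancellation.* Fix $\theta_{-u}$ with $F<\eta$. Let $P_{\rm in}$ and $P_{\rm out}$ be the laws of $Z\cap A$ given these rates and given $u\in X$ or $u\notin X$, respectively. By convexity, $\|P_{\rm in}-P_{\rm out}\|_1\le2\eta$. Given also $\theta_u=t$, the $Q$ outcomes $Z\cap A$ are independent, each with law
$$P_t=P_{\rm out}+\frac tQ(P_{\rm in}-P_{\rm out}).$$

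Fix a family $\mathcal E$ of subsets of $S$, and condition on all rates and outcomes. The sets $B^A$ and $B^{A\setminus\{u\}}$ differ only in the selection probability of $u$. So the difference between their probabilities of lying in $\mathcal E$ has the form $\sigma(t)\,\phi$. Here $|\phi|\le1$, and $\phi$ depends only on $\theta_{-u}$ and the $Q$ sets $Z\cap A$. Moreover, $\phi=0$ unless $u$ was flagged.

Expand the expectation of $\phi$ as a polynomial in $t$:
$$\int\phi\,dP_t^{\otimes Q}=\sum_{d=0}^Qc_dt^d,\qquad|c_d|\le\binom Qd\Big(\frac{2\eta}Q\Big)^d\le\frac{(2\eta)^d}{d!}.$$
Under $P_{\rm out}$ the arm $u$ is never flagged, so $c_0=0$. Multiply by $\sigma(t)$ and average over $t$. By (5), the terms of degrees $1,\dots,2L$ vanish. Since $2\eta t\le L/4$, the remaining terms have total absolute value at most
$$\sum_{d>2L}\frac{(L/4)^d}{d!}\le\sum_{d>2L}(e/8)^d\le e^{-2L}.$$
Adding the probability from Step 2 proves (6). □

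The full algorithm has two further ingredients. A pilot sample sets a threshold that at most $L^2$ arms exceed, so that Lemma 4 applies to all the others. Arms that were audited or never tested are screened again, in passes of geometrically decreasing size.

An arm goes on to the next pass with probability
$$q=1-a_0\big(1-(1-1/Q)^Q\big)\le4/L+1/e\le1/2 .$$
Put $J=\lceil\log_2(4/\alpha)\rceil$, $b_1=\lceil\epsilon^{-2}\ln(Q^2/\alpha)\rceil$ and $b_2=\lceil L/\epsilon^2\rceil$. The estimated gain of an arm is $\hat\mu_u$ minus the estimate of $\bar\mu_i$ from line 1.

---

**Algorithm 1** Masked Screening

**Input:** $n$, $K$, width $W$, error probability $\alpha$

1. Estimate every $\bar\mu_i$ from $b_2$ calls drawn from $p$.
2. Run $\mathrm{Test}(X,1/L,b_2)$ on a random set $X$ of density $1/L$. Let $r$ be the maximum of zero and the estimated gains.
3. Let $V_1$ be the set of all arms. Perform lines 4–6 for $j=1,\dots,J$.
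4. Let $B_j$ be the output of Screen on $V_j$. Its experiment runs $\mathrm{Test}(X,q^{j-1}\bar\theta/Q,b_1)$ and flags the arms of $X$ whose estimated gain exceeds $r+6\epsilon$.
5. Let $V_{j+1}$ consist of the arms of $V_j$ that were audited or belonged to none of the $Q$ sets $X$.
6. Run $\mathrm{Test}(B_j,q^{j-1}\bar\beta,b_2)$.
7. Let $\hat R$ be the maximum of $r$ and all gains estimated in line 6.
8. **Return** $[\hat R-4\epsilon,\ \hat R+9\epsilon]$.

---

*Proof of Theorem 4.* The width is $13\epsilon<W$. Only the calls in line 6 depend on observed payoffs, so two batches suffice.

*Cost.* Since $\bar\beta\le2/L$ and $J=O(L)$, lines 1, 2 and 6 use $O(K/\epsilon^2+L^4/\epsilon^4)$ calls in total. Line 4 uses
$$\sum_{j\le J}O\!\left(Q\Big(\frac{q^{j-1}K}Q+\frac{L^2}{\epsilon^2}\Big)b_1\right)=O\!\left(\Big(K+\frac{L^9}{\epsilon^2}\Big)b_1\right)$$
calls. As $b_1=O(\ln(\Lambda/\alpha)/W^2)$, this gives the stated bound.

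*The pilot.* Except with probability $O(\delta)$, line 1 is accurate to $\epsilon$ and, by Lemma 3, all gains in line 2 are accurate to $3\epsilon$. In that case $r\le R+3\epsilon$.

Let $U=\{u:\nu_u>r+3\epsilon\}$. If there are more than $L^2$ arms, the pilot misses all the $L^2$ best ones with probability at most $e^{-L}$. Outside these events, $|U|\le L^2$. From now on, condition on such an outcome of lines 1 and 2.

*Line 6 is accurate.* The set $V_j$ depends only on the algorithm's coins, and is a random set of density $q^{j-1}$. Each set $X$ in pass $j$ is therefore a random set of density $q^{j-1}\bar\theta/Q$.

Lemma 3(i) and Markov's inequality give $P(X\text{ is not fair}\mid V_j)\le Q^{-3}/2$, except on an event of probability $6Q^3\delta$. If $X$ is fair, an arm outside $U$ can be flagged only when $|\hat\mu_u-\mu_u(X)|>\epsilon$. By Lemma 3(iii), this has probability at most $3e^{-2b_1\epsilon^2}\le Q^{-3}/2$.

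Thus Lemma 4 applies, given $V_j$, with $S=V_j\setminus U$. Averaging over $V_j$, the law of $B_j\setminus U$ is within $(2+6Q^3)\delta$ of that of a random set of density $q^{j-1}\bar\beta$ among the arms outside $U$.

By Lemma 3(i), except with probability $O(Q^3\delta)$, the set $B_j$ agrees outside $U$ with a fair set. Parts (ii) and (iii) then show that all gains estimated in line 6 are accurate to $4\epsilon$. Over all passes this fails with probability $O(JQ^3\delta)$. In particular, $\hat R\le R+4\epsilon$.

*The best arm is not missed.* If $R\le r+9\epsilon$, then $\hat R\ge R-9\epsilon$ already. Otherwise, let $u^*$ be a best arm. Except with probability $2^{-J}\le\alpha/4$, there is a pass in which $u^*$ is ordinary and belongs to some set $X$. The first such set is determined by the algorithm's coins. All the sets $X$ are fair, except with probability $3JQ\delta$.

By Lemma 3(iii), the estimated gain of $u^*$ in that run is at least $R-3\epsilon>r+6\epsilon$, except with probability $3e^{-2b_1\epsilon^2}\le\alpha/4$. So $u^*$ is flagged and, being ordinary, selected. Line 6 then gives $\hat R\ge R-4\epsilon$.

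The total failure probability is at most
$$\alpha/2+e^{-L}+O(JQ^3\delta)\le\alpha/2+\alpha e^{-L_0}+O(L^{19}e^{-L})\,\alpha,$$
which is at most $\alpha$ once $L_0$ is large enough. □

### Variants

The algorithm extends to an arbitrary profile by a reduction to the uniform case. The rare arms are handled separately, and may require further batches.

**Theorem 5.** *For every profile $p$,*
$$T^*=O\!\left(\Big(m+\frac{\Lambda^9}{W^2}\Big)\frac{\ln(\Lambda/\alpha)}{W^2}\right).$$
*If $mW^2\ge\Lambda^9$ and $\alpha\le1/\ln(nK)$, then $T^*=\Theta(m\ln(1/\alpha)/W^2)$.*

*Proof.* A player has at most $m$ frequent strategies, each of probability at least $1/m$. So its mixed strategy is the average of $m$ distributions. Take one point mass for each frequent strategy, and let the remaining distributions equal the normalized leftover mass.

Regard these distributions as the strategies of a new game. One call to the new game costs one original call, and its uniform profile induces $p$. Each new gain is a convex combination of original gains, and the gain of every frequent arm occurs among them. The new regret $R'$ is therefore at most $R$ and at least every frequent gain.

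Hence $R$ is the maximum of $R'$ and the gains of the at most $m$ rare arms. Bound $R'$ by Theorem 4 with error probability $\alpha/2$, and bound the largest rare gain by Max. Return the interval from the larger lower endpoint to the larger upper endpoint. Since $m\le nK$, we have $\ln(2nm/\alpha)=O(\Lambda)$, which gives the upper bound.

Under the two conditions, $\Lambda\le2/\alpha$, so this bound is $O(m\ln(1/\alpha)/W^2)$. Theorem 1(a) matches it. □

For an example of the gain, take the uniform profile with fixed $W$ and $\alpha$, let $n=K$, and let $K$ grow. Every 1-adaptive algorithm needs $\Omega(K\ln K)$ calls by Theorem 3, while Masked Screening uses $O(K\ln\ln K)$. With $n=\lceil\exp(K^{1/10})\rceil$ the gap is polynomial: $\Omega(K^{11/10})$ against $O(K\ln K)$.

## Conclusion

We determined the cost of bounding regret for all players, up to universal constants, in two regimes.

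- When $W$ is small enough in terms of $n$ and $K$, the cost is $(\tau(p)+m(p)\ln(1/\alpha))/W^2$ for every profile.
- When $m(p)W^2\ge\ln^9(nK/\alpha)$ and $\alpha\le1/\ln(nK)$, it is $m(p)\ln(1/\alpha)/W^2$.

The factor $n$ from treating players separately is thus necessary for pure profiles. For the uniform profile it falls to $\ln n$ in the first regime and disappears in the second.

The constants of Masked Screening are far too large for practical use, and we have not optimized the exponent 9. Locating the transition between the regimes remains open. So does the question of whether the $\ln\ln(nK)$ term is needed at constant confidence.
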